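\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Bias-Variance Trade-off of the Pairwise Inner Product Loss:\\ a Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pairwise Inner Product (PIP) loss measures how far an embedding trained on noisy data is from the ideal one. The main theorem of Yin (2018) bounds its expectation by bias and variance terms, through a chain of subspace estimates and first-order approximations. We show that this theorem is false as printed, for every exponent $\alpha\in[0,1]$. We then give a short proof of its small-noise form, in which one exact identity replaces the whole chain. For $\alpha>0$ we obtain the printed inequality, with the printed constants and for every noise distribution, once the noise level is below a threshold. For $\alpha=0$ we obtain it, under a spectral gap, with an extra $o(\sigma^2)$ under the square root; neither the gap nor the extra term can be removed. A second short argument gives a trade-off with different constants that holds at every noise level and involves no spectral gaps.
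\end{abstract}

\section{Introduction}
Many vector embeddings are computed by truncating the singular value decomposition (SVD) of a matrix estimated from a corpus. Keeping few dimensions throws away signal, and keeping many lets in noise. \citet[Theorem 3]{yin2018} expressed this trade-off as an upper bound on the expected PIP loss, and the same bound is the main theorem of \citet{yinshen2018}. Their derivation is the only one we know of. It passes through principal angles, a telescoping sum of projections, the size of the top eigenvalue of a random matrix, Stewart's equation for a perturbed invariant subspace, and the spectrum of a Sylvester operator. It is also approximate. Lemma 3 and Theorem 4 of \citet{yin2018} discard higher-order terms, and the telescoping sum in the proof of Theorem 2 there omits a boundary term when the dimensionality is below the rank.

Rigorous results exist for neighboring problems. \citet{vu2021} expanded the truncated SVD in the noise, starting from Stewart's equation. \citet{mangoubi2022} used Dyson Brownian motion to bound a related error by a sum of squared difference quotients, for Gaussian noise and well separated eigenvalues. \citet{reiss2020} analyzed the excess risk of principal component analysis through exact identities for the overlaps of two eigenbases, an approach close in spirit to ours. \citet{bunea2011} proved a gap-free bias-variance bound for the ordinary truncated SVD.

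In this paper, we answer three questions about Yin's bound:
\begin{enumerate}
\item Is it true as printed? It is not, so no proof of the unrestricted statement can exist.
\item Is it true for small noise, where its derivation is meant to apply? It is for $\alpha>0$, and it is up to a necessary lower-order term for $\alpha=0$. The only perturbation result our proof uses is Weyl's inequality.
\item What holds when the noise is not small? The bias term stays, the first variance term gets a different constant, and the term containing the spectral gaps can be deleted. For $\alpha>1/2$, a term superlinear in the noise must be added.
\end{enumerate}

Section \ref{sec:claim} recalls the bound and gives counterexamples. Section \ref{sec:main} contains the exact decomposition of the loss and the proof of the main theorem. Section \ref{sec:large} treats noise of arbitrary size, and is independent of Section \ref{sec:main}.

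\subsection{Definitions and Notations}
We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the operator norm. A scalar function is applied to a symmetric matrix by applying it to the eigenvalues.
\begin{itemize}
\item Signal. $M=\sum_{r=1}^n\mu_ru_ru_r^T$ is a real symmetric matrix of rank $d$, with orthonormal eigenvectors $u_r$. Its singular values $\lambda_r=|\mu_r|$ are in non-increasing order, and $\lambda_r=0$ for all $r>d$.

\item Noise. $Z$ is symmetric, and its entries on and above the diagonal are iid with mean zero and variance $\sigma^2$. The matrix $\tilde M=M+Z$ has singular values $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ and left singular vectors $v_1,\dots,v_n$, with ties broken in any measurable way. Weyl's inequality states that $|\tilde\lambda_r-\lambda_r|\le\|Z\|_2$ for every $r$ \citep{bhatia1997}.

\item Embeddings. Fix $0\le\alpha\le1$ and $1\le k\le d$. The oracle embedding $E$ consists of the first $d$ left singular vectors of $M$, scaled by $\lambda_r^\alpha$. The trained embedding $\hat E$ has columns $\tilde\lambda_r^\alpha v_r$ for $r\le k$. With $a_r=\lambda_r^{2\alpha}$ for $r\le d$ and $a_r=0$ for $r>d$,
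\[EE^T=\sum_{r}a_ru_ru_r^T,\qquad \hat E\hat E^T=\sum_{r\le k}\tilde\lambda_r^{2\alpha}v_rv_r^T.\]

\item PIP Loss. $L=\|EE^T-\hat E\hat E^T\|$.

\item Bias and Variance Coefficients. We abbreviate
\[B=\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}},\qquad S=\sqrt{\sum_{i=1}^k\lambda_i^{4\alpha-2}},\qquad T=\sqrt2\sum_{i=1}^k(a_i-a_{i+1})\sqrt{\sum_{r\le i<s\le n}(\lambda_r-\lambda_s)^{-2}}.\]
A summand of $T$ with $\lambda_i=\lambda_{i+1}$ is undefined as written. We read it as zero, which makes an upper bound involving $T$ as strong as possible.
\end{itemize}

\section{The Printed Bound: Why a Restriction Is Needed}\label{sec:claim}
Theorem 3 of \citet{yin2018} asserts, with no further hypothesis, that
\begin{align}
\mathbb EL&\le\sqrt{d-k+2\sigma^2\sum_{r\le k,\ d<s\le n}(\lambda_r-\lambda_s)^{-2}}&&\text{when }\alpha=0,\label{eq:claim0}\\
\mathbb EL&\le B+2\sqrt{2n}\,\alpha\sigma S+\sigma T&&\text{when }0<\alpha\le1.\label{eq:claim}
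\end{align}
A single example refutes both parts.

\begin{proposition}\label{prop:false}
Let $n\ge300$, $M=e_1e_1^T$ and $k=d=1$. There is a noise distribution for which, for every $\alpha\in[0,1]$, we have $\mathbb EL\ge1/\sqrt2$, while the right sides of (\ref{eq:claim0}) and (\ref{eq:claim}) are at most $12/\sqrt{n+1}<1/\sqrt2$.
\end{proposition}
\begin{proof}
Let $N=n(n+1)/2$. Let each entry be $2$ or $-2$ with probability $1/(2N)$ each, and zero otherwise. Then $\sigma^2=4/N$, and both right sides are at most $3\sqrt{2n}\,\sigma=12/\sqrt{n+1}$. The event that $Z$ is nonzero but its first row vanishes has probability
\[(1-1/N)^n-(1-1/N)^N\ge1-\frac2{n+1}-\frac1e>\frac12.\]
On this event $\tilde M$ is block diagonal, with blocks $1$ and a matrix of operator norm at least $2$. Hence $v_1\perp e_1$ and $L^2=1+\tilde\lambda_1^{4\alpha}\ge2$.
\end{proof}

The next proposition shows that sparse noise is not the only obstacle, and it determines the form of the main theorem. Its proof is in the appendix.

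\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(a)] For every $0<\alpha\le1$, inequality (\ref{eq:claim}) can fail with Gaussian noise.
\item[(b)] Inequality (\ref{eq:claim0}) can fail for all small $\sigma$, with $\lambda_k>\lambda_{k+1}$ and noise entries $\pm\sigma$.
\item[(c)] If $\lambda_k=\lambda_{k+1}$, then (\ref{eq:claim0}) can fail as $\sigma\to0$, with the law of $Z/\sigma$ fixed, even after $o(\sigma^2)$ is added under the square root.
\end{enumerate}
\end{proposition}

\section{Matrix Functions: the Trade-off from One Identity}\label{sec:main}
In this section we assume $\lambda_k>\lambda_{k+1}$. This gap is also assumed in Theorem 4 of \citet{yin2018}, on which the original derivation rests, and the printed form of (\ref{eq:claim}) is undefined without it. The plan is to write $\hat E\hat E^T$ as a function of $\tilde M$ and test it on the \emph{unperturbed} eigenvectors, which satisfy
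\begin{equation}\label{eq:residual}
(\tilde M-\mu_rI)u_r=Zu_r.
\end{equation}
We will never need to locate a perturbed eigenvector. About the noise we need only two second moments.

\begin{lemma}\label{lemma:noise}
For $r\ne s$, we have $\mathbb E(u_r^TZu_s)^2\le\sigma^2$. For every $r$, we have $\mathbb E\|Zu_r\|^2=n\sigma^2$.
\end{lemma}
\begin{proof}
Let $A=u_ru_s^T+u_su_r^T$. Then $u_r^TZu_s=\sum_{i<j}A_{ij}Z_{ij}+\frac12\sum_iA_{ii}Z_{ii}$ has second moment at most $\sigma^2\|A\|^2/2=\sigma^2$. The entries within a row of $Z$ are independent, so each coordinate of $Zu_r$ has second moment $\sigma^2$.
\end{proof}

\subsection{An Exact Bias-Variance Decomposition}
Let $\delta=(\lambda_k-\lambda_{k+1})/3$. Fix a smooth even function $g$ with
\[g(x)=0\ \text{ for }|x|\le\lambda_{k+1}+\delta,\qquad g(x)=|x|^{2\alpha}\ \text{ for }|x|\ge\lambda_k-\delta.\]
Put $g_r=g(\mu_r)$, which is $a_r$ for $r\le k$ and $0$ for $r>k$. Define $h_r:\mathbb R\to\mathbb R$ by
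\begin{equation}\label{eq:h}
(a_r-g(x))^2=(a_r-g_r)^2+(x-\mu_r)^2h_r(x),\qquad h_r(\mu_r)=g'(\mu_r)^2.
\end{equation}
Each $h_r$ is continuous: for $r\le k$ it is the square of a difference quotient of $g$, and for $r>k$ it vanishes near $\mu_r$.

\begin{lemma}\label{lemma:identity}
If $\|Z\|_2\le\delta$, then
\[L^2=B^2+\sum_{r=1}^n(Zu_r)^Th_r(\tilde M)(Zu_r).\]
\end{lemma}
\begin{proof}
By Weyl's inequality, $\hat E\hat E^T=g(|\tilde M|)=g(\tilde M)$. Therefore
\[L^2=\sum_r\|(EE^T-g(\tilde M))u_r\|^2=\sum_ru_r^T(a_rI-g(\tilde M))^2u_r.\]
Substitute $x=\tilde M$ in (\ref{eq:h}), and use (\ref{eq:residual}) and $\sum_r(a_r-g_r)^2=B^2$.
\end{proof}

The variance part is already quadratic in $Z$. To find its leading term, we only need to know that $h_r(\tilde M)$ is close to $h_r(M)$.

\subsection{The Trade-off for Small Noise}
\begin{theorem}[Main theorem]\label{theorem:main}
Suppose $\lambda_k>\lambda_{k+1}$.
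\begin{enumerate}
\item When $\alpha=0$ and $Z=\sigma W$ with the law of $W$ fixed, as $\sigma\to0$,
\[\mathbb EL\le\sqrt{d-k+2\sigma^2\sum_{r\le k,\ d<s\le n}(\lambda_r-\lambda_s)^{-2}+o(\sigma^2)}.\]
\item When $0<\alpha\le1$, there is $\sigma_0>0$, depending only on $M$, $k$ and $\alpha$, such that for every noise distribution with $\sigma\le\sigma_0$,
\[\mathbb EL\le B+2\sqrt{2n}\,\alpha\sigma S+\sigma T.\]
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\tilde M$ by $M$ in the sum of Lemma \ref{lemma:identity} gives
\[q(Z)=\sum_{r,s}h_r(\mu_s)(u_r^TZu_s)^2.\]
The terms with $\mu_r=\mu_s$ are nonnegative, and their sum is at most $\sum_rg'(\mu_r)^2\|Zu_r\|^2$, where $\sum_rg'(\mu_r)^2=4\alpha^2S^2$. The other terms come in pairs, for which (\ref{eq:h}) gives
\[h_r(\mu_s)+h_s(\mu_r)=\frac{2(a_r-a_s)(g_r-g_s)}{(\mu_r-\mu_s)^2}.\]
This is nonnegative, and it is zero if $\lambda_r=\lambda_s$. Thus $q\ge0$. Since $|\mu_r-\mu_s|\ge|\lambda_r-\lambda_s|$, Lemma \ref{lemma:noise} yields
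\begin{equation}\label{eq:V}
\mathbb Eq(Z)\le\sigma^2V,\qquad V=4n\alpha^2S^2+2\sum_{r,s:\ \lambda_r>\lambda_s}\frac{(a_r-a_s)(g_r-g_s)}{(\lambda_r-\lambda_s)^2}.
\end{equation}

Fix $\epsilon>0$. The map $X\mapsto h_r(X)$ is continuous on symmetric matrices, because $h_r$ is a uniform limit of polynomials on each bounded interval. So there is $\eta\in(0,\delta]$ such that $\|Z\|\le\eta$ implies $\|h_r(\tilde M)-h_r(M)\|_2\le\epsilon/n^2$ for all $r$, and then $L^2\le B^2+q(Z)+\epsilon\|Z\|^2/n^2$ by Lemma \ref{lemma:identity}. If instead $\|Z\|>\eta$, then $L\le\|EE^T\|+\sqrt k(\lambda_1+\|Z\|)^{2\alpha}\le C\|Z\|^2$, because $2\alpha\le2$. Here $\eta$ and $C$ depend only on $M,k,\alpha,\epsilon$. As $\mathbb E\|Z\|^2=n^2\sigma^2$, Jensen's inequality gives
\begin{equation}\label{eq:master}
\mathbb EL\le\sqrt{B^2+\sigma^2(V+\epsilon)}+C\,\mathbb E\big[\|Z\|^2\mathbf 1\{\|Z\|>\eta\}\big].
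\end{equation}

\emph{Part 1.} The last expectation equals $\sigma^2\mathbb E[\|W\|^2\mathbf 1\{\|W\|>\eta/\sigma\}]$, which is $o(\sigma^2)$ by dominated convergence. Since $\epsilon$ is arbitrary, squaring (\ref{eq:master}) gives
\begin{equation}\label{eq:asymptotic}
(\mathbb EL)^2\le B^2+\sigma^2V+o(\sigma^2).
\end{equation}
For $\alpha=0$ we have $B^2=d-k$, and the numerator in (\ref{eq:V}) is $1$ if $r\le k$ and $s>d$, and $0$ otherwise. This is the claim.

\emph{Part 2.} Take $\sqrt\epsilon=(\sqrt2-1)\sqrt n\,\alpha S>0$. The last term of (\ref{eq:master}) is at most $Cn^2\sigma^2$ for every noise distribution. If $k<d$, then $B>0$, so
\[\mathbb EL\le B+\Big(\frac{V+\epsilon}{2B}+Cn^2\Big)\sigma^2,\]
which is at most $B+2\sqrt{2n}\,\alpha\sigma S$ for small $\sigma$. If $k=d$, then $B=0$ and $g_r=a_r$ for all $r$. Regard
\[\frac{a_r-a_s}{\lambda_r-\lambda_s}=\sum_{i=1}^k(a_i-a_{i+1})\frac{\mathbf 1\{r\le i<s\}}{\lambda_r-\lambda_s}\]
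as an identity between vectors indexed by the pairs with $\lambda_r>\lambda_s$. The triangle inequality shows that $V\le4n\alpha^2S^2+T^2$. Hence
\[\mathbb EL\le\sigma\big(2\sqrt n\,\alpha S+T+\sqrt\epsilon+Cn^2\sigma\big),\]
and the claim follows as soon as $Cn^2\sigma\le\sqrt\epsilon$.
\end{proof}

The derivation of (\ref{eq:asymptotic}) works for every $\alpha$. For $k<d$ it is more informative than part 2, as it shows that the excess over the bias is $O(\sigma^2)$. The difference quotients in $q$ are those of the classical Daleckii--Krein formula for the derivative of a matrix function \citep[Chapter V]{bhatia1997}, although we did not need that formula. The telescoping in the last step is a scalar version of Yin's, and serves only to put the answer in the printed form.

\section{Beyond Small Noise: a Trade-off without Spectral Gaps}\label{sec:large}
The threshold $\sigma_0$ above is not explicit and may be very small. When selecting a dimensionality, one also cares about singular values comparable to the noise. The following deterministic bound covers that case.

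\begin{theorem}\label{theorem:large}
Let $Z$ be any symmetric matrix and $z=\|Z\|_2$. No gap is assumed.
\begin{enumerate}
\item When $\alpha=0$, we have $L\le\sqrt{d-k+8z^2S^2}$.
\item When $0<\alpha\le1$, we have $L\le B+11z\sqrt{\sum_{i=1}^k(\lambda_i+z)^{4\alpha-2}}$.
\end{enumerate}
\end{theorem}

Part 2 combines two known devices. One is to expand the inequality expressing the optimality of a truncated SVD, as in \citet[Theorem 5]{bunea2011}. The other is to write a difference of matrix functions using one eigenbasis on each side, as in the standard proof of the Frobenius-norm Lipschitz bound of \citet{kittaneh1985}.

\begin{proof}
\emph{Part 1.} Let $Q=I-EE^T$ be the projection onto the kernel of $M$. Expanding the square recovers Theorem 1 of \citet{yin2018}:
\begin{equation}\label{eq:zero}
L^2=d+k-2\sum_{i\le k}\|E^Tv_i\|^2=d-k+2\sum_{i\le k}\|Qv_i\|^2.
\end{equation}
If $w_i$ is the right singular vector paired with $v_i$, then $\tilde\lambda_iQv_i=Q\tilde Mw_i=QZw_i$. So $\lambda_i\|Qv_i\|\le(\tilde\lambda_i+z)\|Qv_i\|\le2z$, which proves the claim.

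\emph{Part 2.} Put $p=2\alpha$, $\Delta=|\tilde M|^p-|M|^p$ and $F=\sum_{r\le k}a_ru_ru_r^T$. A truncated SVD is a best Frobenius-norm approximation of rank at most $k$ \citep{eckart1936}, so $\hat E\hat E^T$ is at least as close as $F$ to $|\tilde M|^p=EE^T+\Delta$. Expanding the two squared distances gives
\[L^2-B^2\le2\langle\Delta,\hat E\hat E^T-F\rangle.\]
The matrix $\hat E\hat E^T-F$ has norm at most $L+B$, and $u_r^T(\hat E\hat E^T-F)v_s=0$ when $r,s>k$. Also $u_r^T\Delta v_s=(\tilde\lambda_s^p-\lambda_r^p)c_{rs}$, where $c_{rs}=u_r^Tv_s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:oracle}
L\le B+2\sqrt{\sum_{i\le k}H_i},\qquad H_i=\sum_{\min(r,s)=i}(\tilde\lambda_s^p-\lambda_r^p)^2c_{rs}^2.
\end{equation}

The sum $H_i$ involves only row $i$ and column $i$ of the orthogonal matrix $(c_{rs})$. For the row, $\big||x|-|\mu_i|\big|\le|x-\mu_i|$ gives
\[\sum_s(\tilde\lambda_s-\lambda_i)^2c_{is}^2=\|(|\tilde M|-\lambda_iI)u_i\|^2\le\|(\tilde M-\mu_iI)u_i\|^2=\|Zu_i\|^2\le z^2.\]
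For the column, $v_i$ is a sum of at most two orthogonal eigenvectors of $\tilde M$, with eigenvalues $\pm\tilde\lambda_i$. The same estimate for each of them, with $M$ and $\tilde M$ exchanged, gives
\[\sum_r(\tilde\lambda_i-\lambda_r)^2c_{ri}^2=\|(|M|-\tilde\lambda_iI)v_i\|^2\le2z^2.\]

Let $R=\lambda_i+z$. When $\min(r,s)=i$, Weyl's inequality places $t=\max(\lambda_r,\tilde\lambda_s)$ in $[\lambda_i-z,R]$. If $z\le\lambda_i/2$, then $R/3\le t\le R$. Since $1-y^p\le\max(1,p)(1-y)$ on $[0,1]$,
\[|\tilde\lambda_s^p-\lambda_r^p|\le\max(1,p)\,t^{p-1}|\tilde\lambda_s-\lambda_r|\le3R^{p-1}|\tilde\lambda_s-\lambda_r|,\]
so $H_i\le27z^2R^{2p-2}$. If $z>\lambda_i/2$, then $R<3z$ and $H_i\le2R^{2p}\le18z^2R^{2p-2}$. Insert these bounds in (\ref{eq:oracle}) and use $2\sqrt{27}<11$.
\end{proof}

To compare with the printed bound, suppose $\mathbb E\|Z\|_2^2\le K^2n\sigma^2$. Gaussian noise satisfies this with an absolute constant $K$. Indeed, for an absolute constant $c$ and all $t>0$, it has $\|Z\|_2\le c\sigma(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$ \citep[Corollary 4.4.8]{vershynin2018}. Now $(\lambda_i+z)^{2\alpha-1}$ is at most $\lambda_i^{2\alpha-1}$ for $\alpha\le1/2$, and at most $\lambda_i^{2\alpha-1}+z^{2\alpha-1}$ for $\alpha>1/2$. Theorem \ref{theorem:large} and Jensen's inequality therefore give, for every $\sigma$,
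\[
\mathbb EL\le
\begin{cases}
\sqrt{d-k+8K^2n\sigma^2S^2},&\alpha=0,\\[2pt]
B+11K\sqrt n\,\sigma S,&0<\alpha\le1/2,\\[2pt]
B+11K\sqrt n\,\sigma S+11\sqrt k\,(K\sqrt n\,\sigma)^{2\alpha},&1/2<\alpha\le1.
\end{cases}
\]
If $d\le n/2$, the first line implies (\ref{eq:claim0}) with $16K^2$ in place of the factor $2$. If $0<\alpha\le1/2$, or if $\alpha>1/2$ and $K\sqrt n\,\sigma\le\lambda_k$, the other lines imply (\ref{eq:claim}) with $22K$ in place of $2\sqrt2\alpha$ and with $T$ deleted. The proof of Proposition \ref{prop:sharp}(a) shows that growth of order $\sigma^{2\alpha}$ does occur. It also shows that the factor $\alpha$ cannot be kept at the price of an absolute constant.

\section{Conclusion}
The bias-variance bound for the PIP loss does not hold in the generality in which it was stated. Its small-noise form follows for all exponents from Lemma \ref{lemma:identity}, continuity and two second moments, with no subspace perturbation theory and no random matrix theory. For larger noise, Theorem \ref{theorem:large} keeps the feature that matters for dimensionality selection: a bias that decreases with $k$ and a variance bound that increases with $k$, both determined by the signal spectrum and the size of the noise.

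\section{Appendix}
The examples below are not used in the proofs of Theorems \ref{theorem:main} and \ref{theorem:large}.

\subsection{Proof of Proposition \ref{prop:sharp}(a)}
\begin{proof}
Put $p=2\alpha$. If $p>1$, fix $M$ and let $\sigma\to\infty$. Since $L\ge\tilde\lambda_1^p-\|EE^T\|$ and $\tilde\lambda_1\ge\|Z\|_2-\lambda_1$, the expected loss grows at least like $\sigma^p$. The right side of (\ref{eq:claim}) grows linearly.

If $0<p\le1$, fix $k$ and take $d=k+1$, $\sigma=n^{-1/2}$ and
\[M=\operatorname{diag}(1-1/n,\ 1-2/n,\ \dots,\ 1-d/n,\ 0,\dots,0).\]
Let $n\to\infty$. In each summand of $T$ the first factor is $O(1/n)$ and the square root is $O(n)$. So $\sigma T\to0$, and the right side of (\ref{eq:claim}) tends to $1+p\sqrt{2k}$.

By Wigner's theorem, the empirical eigenvalue distribution of $Z$ converges in probability to the semicircle law on $[-2,2]$ \citep[Theorem 2.1.1]{anderson2010}. As $M$ is positive semidefinite, it follows that $\tilde\lambda_k\ge2-o(1)$, where $o(1)$ now denotes a term tending to zero in probability. The law of large numbers gives $\|\tilde Me_r\|^2=2+o(1)$ for $r\le d$. Since $\hat E\hat E^T\preceq\tilde\lambda_k^{p-2}\tilde M^2$ and $a_r\le1$,
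\[\langle EE^T,\hat E\hat E^T\rangle\le\tilde\lambda_k^{p-2}\sum_{r\le d}\|\tilde Me_r\|^2\le2^{p-1}d+o(1).\]
Hence $L^2\ge d+4^pk-2^pd-o(1)$, and
\[\liminf_{n\to\infty}\mathbb EL\ge\sqrt{k(1+4^p-2^p)+1-2^p}.\]
For $0<p\le1$ we have $4^p-2^p\ge(1+p\ln2)\,p\ln2\ge(\ln2+\ln^22)p^2>p^2$. Thus $1+4^p-2^p>2p^2$, and (\ref{eq:claim}) fails when first $k$ and then $n$ is taken large. If both variance terms are multiplied by a constant $A$, it still fails whenever $2A^2p^2\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}(b)}
\begin{proof}
Take $M=\operatorname{diag}(1,0)$, $k=d=1$, and entries $\pm\sigma$ with equal probability. For small $\sigma$, the acute angle $\theta$ between the lines through $v_1$ and $e_1$ satisfies $\tan2\theta=2x$, where $x=\sigma/(1+Z_{11}-Z_{22})$. By (\ref{eq:zero}),
\[L=\sqrt2\sin\theta=\sqrt2\big(x-\tfrac32x^3+O(\sigma^5)\big).\]
Now $\mathbb Ex=\sigma+2\sigma^3+O(\sigma^5)$ and $\mathbb Ex^3=\sigma^3+O(\sigma^5)$. So $\mathbb EL=\sqrt2(\sigma+\sigma^3/2+O(\sigma^5))$, whereas the right side of (\ref{eq:claim0}) is $\sqrt2\sigma$.
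\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}(c)}
\begin{proof}
Let $n=8$ and $k=1$. Let $M$ be block diagonal, with four $2\times2$ blocks whose entries all equal $1/2$. It is a projection of rank $d=4$, so the right side of (\ref{eq:claim0}) is $\sqrt{3+8\sigma^2}$. Put $\rho=1/200$ and $t=\sigma/\sqrt\rho$. Let each of the $36$ independent entries of $Z$ be $t$ or $-t$ with probability $\rho/2$ each, and zero otherwise.

There are $24$ pairs $i<j$ lying in different blocks. With probability $24\rho(1-\rho)^{35}$, we have $Z=\pm t(e_ie_j^T+e_je_i^T)$ for one such pair. Let $y=e_i\pm e_j$, with the same sign. The orthonormal vectors $My$ and $(I-M)y$ then span an invariant plane of $\tilde M$, on which it acts as
\[\begin{bmatrix}1+t/2&t/2\\t/2&t/2\end{bmatrix}.\]
The vector $e_i\mp e_j$ gives a second such plane with $-t$ in place of $t$, and $Z$ vanishes on the orthogonal complement of the two planes. For small $t$, the vector $v_1$ therefore lies in the first plane, at an angle $\theta$ to the line through $My$, where $\tan2\theta=t$. By (\ref{eq:zero}), $L^2=3+2\sin^2\theta=3+t^2/2+O(t^4)$ on this event, and $L^2\ge3$ always. It follows that
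\[(\mathbb EL)^2\ge3+12(1-\rho)^{35}\sigma^2-O(\sigma^4),\]
and $12(1-\rho)^{35}\ge12(1-35\rho)=9.9>8$.
\end{proof}

\end{document}
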